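\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\mm}{\mathfrak{m}}

\title{Finitely convergent ideal-sparse semidefinite hierarchies for completely positive tensors: a classification by order and clique number}
\author{Claude}
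\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the cone of completely positive tensors of order $m$, supported on a multi-hypergraph with clique number $\omega$, has a semidefinite hierarchy that converges finitely for every linear objective. An inner hierarchy of this kind exists if and only if $m\le3$ or $\omega\le2$. An outer one exists if and only if $m\le3$ or $\omega\le3$. For $m\le 3$ we construct both hierarchies explicitly, in every dimension. The inner one decomposes every completely positive tensor at a finite level, with no flatness test and no genericity assumption. The outer one reaches the optimal value of every convex program over the cone at a finite level, with no constraint qualification. It rests on a normal form for nonnegative cubic forms, which also gives a sum of squares certificate for every copositive cubic. The impossibility results apply to all semidefinite hierarchies and come from a single quartic.
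\end{abstract}

\noindent\textbf{Key words.} Completely positive tensor, ideal-sparsity, multi-hypergraph, finite convergence, spectrahedral shadow

\smallskip
\noindent\textbf{MSC codes.} 15A69, 14P10, 44A60, 90C22

\section{Introduction}
Fix integers $m\ge2$ and $n\ge1$, and write $S^m(\R^n)$ for the space of real symmetric tensors of order $m$ and dimension $n$. A tensor $\A\in S^m(\R^n)$ is called completely positive when
\begin{equation}\label{equ:cp}
\A=(\mathbf v^1)^{\otimes m}+\cdots+(\mathbf v^r)^{\otimes m}\qquad\text{with }\mathbf v^1,\dots,\mathbf v^r\in\R^n_+ .
\end{equation}
There are two basic computational tasks. One is to find a decomposition \eqref{equ:cp} of a given tensor. The other is to optimize over the cone of such tensors, which models large classes of nonconvex problems \cite{burer,pvz}.

Both tasks are usually approached through a hierarchy of semidefinite programs (SDPs), and one wants to know whether the hierarchy stops. The moment method of Nie \cite{nie}, applied to tensors by Fan and Zhou \cite{fz}, minimizes a random objective and waits for a flat solution. Korda et al.\ \cite{klms} introduced ideal-sparsity, which splits the unknown measure along the maximal cliques of a graph. Huang and Bai \cite{hb} carried this over to tensors by means of cliques of multi-hypergraphs. They proved that their sparse hierarchy converges finitely provided that the dense one does. Finite convergence is regularly observed in experiments, but the proofs need additional hypotheses on the instance \cite{nie,ntyz,hny}.

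There are known limitations. Scheiderer \cite{shadows} showed that many cones of nonnegative polynomials have no semidefinite representation. Bodirsky, Kummer and Thom \cite{bkt} proved the same for copositive, and hence for completely positive, matrices of size $n\ge5$. So one SDP is not enough, but a fixed sequence of SDPs might still solve each instance at a level depending on the instance. Parrilo's hierarchy certifies every copositive matrix for $n\le5$ \cite{sv}, and fails to do so for $n\ge6$ \cite{lv}. For forms in three variables a positive answer follows from \cite{surfaces}. Hierarchies based on subdivisions or on grids \cite{bd,gps,adhs} are guaranteed to reach the interior of the cone that they approximate. The algorithm of Nie, Yang and Zhang \cite{nyz} tests the copositivity of any one tensor in finitely many steps. Its constraints are built from that tensor, however, so it does not provide cones over which one can optimize.

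Motivated by the conditional convergence theorem of \cite{hb}, we ask for which sparsity patterns there is any finitely convergent semidefinite hierarchy. We answer this completely, both for inner hierarchies, which give decompositions and upper bounds, and for outer hierarchies, which give lower bounds. The answer (Theorem~\ref{thm:main}) depends only on the order $m$ and on the size $\omega$ of a largest clique:
\begin{center}
\begin{tabular}{l|ccc}
\hline
 & $\omega\le2$ & $\omega=3$ & $\omega\ge4$\\ \hline
$m\le3$ & inner and outer & inner and outer & inner and outer\\
$m\ge4$ & inner and outer & outer only & neither\\ \hline
\end{tabular}
\end{center}
Dense tensors are the case $\omega=n$. For $m\le3$ we prove more. Every completely positive tensor, including those on the boundary of the cone, is decomposed by an SDP with blocks of size at most $\omega$, at an explicitly bounded level (Theorem~\ref{thm:inner}). Every convex set that misses the cone also misses one of our outer relaxations (Theorem~\ref{thm:outer}). Hence these relaxations solve every convex program over the cone, even when Slater's condition and dual attainment fail. Both constructions take ideal-sparsity one step further than \cite{klms,hb}: they use all cliques, not only the maximal ones, and they subdivide each clique on a logarithmic scale.

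Section~\ref{sec:pre} fixes the definitions and recalls the results that we use. The inner and outer hierarchies for $m\le 3$ are built in Sections~\ref{sec:inner} and~\ref{sec:outer}. Section~\ref{sec:four} treats $m\ge4$ and completes the classification. Section~\ref{sec:con} lists some remaining questions.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We put $[n]=\{1,\dots,n\}$. The unit vectors are $\e_i$, and $\|\cdot\|$ is the Euclidean norm. For $J\subseteq[n]$, vectors in $\R^J$ and tensors in $S^m(\R^J)$ are extended by zeros, and $\R^J_{>0}$ consists of the nonnegative vectors with support exactly $J$. The polynomials of degree at most $d$ in $\mathbf y$ form the space $\R[\mathbf y]_d$. Forms of degree $m$ are paired with tensors by the rule $\langle f,\x^{\otimes m}\rangle=f(\x)$, and $C^*$ is the dual of a cone $C$. The slices of $\B\in S^3(\R^J)$ are the matrices $\B_i=(\B_{ikl})_{k,l\in J}$.

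\subsection{The completely positive cone of a multi-hypergraph}
An $m$-uniform multi-hypergraph $G$ on $[n]$ is a collection of multisets of size $m$, called edges. Following \cite{hb}, a nonempty set $J\subseteq[n]$ is a \emph{clique} if every multiset of size $m$ with elements in $J$ is an edge. We assume that $G$ has a clique, and let $\omega$ be the largest size of one.

Let $\CP(G)$ be the cone of completely positive tensors whose entries vanish at all nonedges. Since no cancellation occurs in \eqref{equ:cp}, the support of each nonzero factor of such a tensor is a clique \cite{hb}. Thus
\[
\CP(G)=\operatorname{cone}\{\x^{\otimes m}:\x\in\Delta_G\},\qquad
\Delta_G=\Big\{\x\in\R^n_+:\ \sum_i x_i=1,\ \operatorname{Supp}(\x)\text{ is a clique}\Big\}.
\]

\subsection{Semidefinite hierarchies}
A \emph{spectrahedral shadow} is a linear image of the solution set of a linear matrix inequality. The convex cones that are shadows are stable under finite sums and intersections, linear images and preimages, duals and closures; see \cite{shadows}. Put $e=(x_1+\cdots+x_n)^m$. For a form $f$ of degree $m$ and a convex cone $C\subseteq S^m(\R^n)$, let
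\[
\val(f,C)=\inf\{\langle f,\A\rangle:\ \A\in C,\ \langle e,\A\rangle=1\}.
\]
In particular, $\val(f,\CP(G))$ is the minimum of $f$ on $\Delta_G$.

\begin{definition}\label{def:hier}
Let $C_1,C_2,\dots$ be convex cones that are spectrahedral shadows. They form an \emph{inner hierarchy} if $C_1\subseteq C_2\subseteq\cdots\subseteq\CP(G)$, and an \emph{outer hierarchy} if $C_1\supseteq C_2\supseteq\cdots\supseteq\CP(G)$. A hierarchy is \emph{finitely convergent} if for each form $f$ of degree $m$ there is a level $t$ with $\val(f,C_t)=\val(f,\CP(G))$.
\end{definition}

No restriction is placed on the size of the SDPs or on how they are obtained. For example, the tensors for which the $t$th relaxation of \cite{hb} is feasible form an outer hierarchy. We use two theorems of Scheiderer.

\begin{theorem}[{\cite[Corollary 3.12]{surfaces}}]\label{thm:ternary}
If $p$ is a nonnegative form in three variables, then $(x_1^2+x_2^2+x_3^2)^tp$ is a sum of squares for some $t$.
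\end{theorem}

\begin{theorem}[{\cite[Proposition 3.2]{shadows}}]\label{thm:lift}
Let $C\subseteq\R^N$ be a convex cone that is a spectrahedral shadow. There are a morphism $\psi:X\to\mathbb A^N$ of affine $\R$-varieties with $C\subseteq\psi(X(\R))$, and a finite-dimensional subspace $U\subseteq\R[X]$, such that $\lambda\circ\psi$ is a sum of squares of elements of $U$ for every $\lambda\in C^*$.
\end{theorem}

\begin{remark}[Matrices]\label{rem:matrix}
The case $m=2$ reduces to $m=3$. Given a $2$-uniform $G$, let the edges of $G'$ be the triples whose underlying set is a clique of $G$. Then $G$ and $G'$ have the same cliques. The map $\pi(\B)=\sum_i\B_i$ sends $\x^{\otimes3}$ to $(\sum_ix_i)\x\x^T$, so $\pi(\CP(G'))=\CP(G)$. We define the two hierarchies for $G$ as the images under $\pi$ of those for $G'$. Theorem~\ref{thm:inner} passes to the images directly. Theorem~\ref{thm:outer} does so when it is applied to $\pi^{-1}(Q)$.
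\end{remark}

\section{The inner hierarchy and extraction of decompositions}\label{sec:inner}
In this section and the next, $m=3$.

\subsection{The cubic moment problem on a box}
The localizing conditions of a box need not give a representing measure on that box. In degree three they do give one on a fixed dilate of it.

\begin{lemma}\label{lem:cubic}
Let $\mathbf y=(y_1,\dots,y_d)$ with $d\ge1$, and let $L:\R[\mathbf y]_3\to\R$ be linear. Suppose that
\[
L\big((1\pm y_i)p^2\big)\ge0\qquad(i\in[d],\ p\in\R[\mathbf y]_1).
\]
Then $L$ is integration against a finitely atomic nonnegative measure on $[-25d^2,25d^2]^d$. The measure is obtained from $L$ by at most $d+2$ symmetric eigendecompositions and explicit formulas.
\end{lemma}

\begin{proof}
Adding the two inequalities shows that $|p|_L=L(p^2)^{1/2}$ is a seminorm on $\R[\mathbf y]_1$. By polarization, $|L(y_ipq)|\le|p|_L|q|_L$. If $L(1)=0$, this gives $L(y_i^2)=0$ and then $L=0$. So assume $L(1)=1$. Then $|L(y_i)|\le1$. Put $z_i=y_i-L(y_i)$ and $\rho=2\sqrt d$. For every unit vector $\mathbf a$,
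\begin{equation}\label{equ:bound}
|L((\mathbf a^T\mathbf z)pq)|\le\rho\,|p|_L|q|_L .
\end{equation}
After an orthogonal change of $\mathbf z$, we have $L(z_iz_j)=\sigma_i^2\delta_{ij}$ with $\sigma_1\ge\cdots\ge\sigma_d\ge0$. By \eqref{equ:bound}, $\sigma_i\le\rho$, and $L$ vanishes on all monomials containing a variable $z_i$ with $\sigma_i=0$. We set these variables to zero and write $u_i=z_i/\sigma_i$, $i\in[k]$, for the others. We must find a probability measure in $\mathbf u$ with mean zero, second moment matrix $I$, and third moment tensor $\mathcal T=L(\mathbf u^{\otimes3})$.

For $X\in\R^k$ put $X^i=\sum_{j\ge i}X_j\e_j$. Telescoping gives $\mathcal T(X,X,X)=\sum_iX_iq_i(X)$, where
\[
q_i(X)=\mathcal T(\e_i,X^i,X^i)+\mathcal T(\e_i,X^i,X^{i+1})+\mathcal T(\e_i,X^{i+1},X^{i+1}).
\]
By \eqref{equ:bound}, $|q_i(X)|\le3\rho\|X^i\|^2/\sigma_i$. Hence
\[
q_i(X)=\sum_{j=i}^k\lambda_{ij}(\mathbf b_{ij}^TX)^2,\qquad|\lambda_{ij}|\le3\rho/\sigma_i,
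\]
for an orthonormal basis $\mathbf b_{ii},\dots,\mathbf b_{ik}$ of $\operatorname{span}(\e_i,\dots,\e_k)$. For each $\lambda_{ij}\ne0$ define
\[
s=\operatorname{sign}(\lambda_{ij})\frac{6\rho d}{\sigma_i},\qquad w=\frac{\lambda_{ij}}{6s^3}>0,\qquad
\nu_{ij}=w\big(\delta_{s(\e_i+\mathbf b_{ij})}+\delta_{s(\e_i-\mathbf b_{ij})}+2\delta_{-s\e_i}\big).
\]
The first three moments of $X^T\mathbf u$ under $\nu_{ij}$ are
\[
0,\qquad ws^2\big(4X_i^2+2(\mathbf b_{ij}^TX)^2\big),\qquad\lambda_{ij}X_i(\mathbf b_{ij}^TX)^2 .
\]
Moreover $ws^2\le1/(12d)$ and $|s|\ge6d$. Therefore $\nu=\sum\nu_{ij}$ has first moment zero, third moment $\mathcal T$, second moment matrix $M\preceq I/2$, and mass at most $1/(108d)$.

Write $I-M=\sum_j\theta_j\mathbf c_j\mathbf c_j^T$ with orthonormal $\mathbf c_j$ and $0\le\theta_j\le1$. Add mass $\theta_j/(4d)$ at each of the points $\pm\sqrt{2d}\,\mathbf c_j$. This corrects the second moments, leaves the odd moments unchanged, and uses mass at most $1/2$. Put the remaining mass at $\mathbf u=0$.

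The atoms of $\nu_{ij}$ have nonzero coordinates only at indices $l\ge i$, where $\sigma_l\le\sigma_i$. So they satisfy $\|\mathbf z\|\le2|s|\sigma_i=24d^{3/2}$. The other atoms satisfy $\|\mathbf z\|\le\rho\sqrt{2d}\le 3d$. Thus $|y_l|\le1+24d^{3/2}\le25d^2$ at every atom.
\end{proof}

\subsection{Ideal-sparse inner approximations}
Put $\eta=1/(25\omega^2)$. For a clique $J$ with smallest element $j$, a \emph{grid point of level $t$} is a vector $\mathbf c\in\R^J$ with $c_j=1$ and $c_i=(1+\eta)^{a_i}$ for $i\ne j$, where $a_i\in\{-t,\dots,t\}$. Define
\[
C(J,\mathbf c)=\big\{\B\in S^3(\R^J):\ \B_j\succeq0,\ \ (1-\eta)c_i\B_j\preceq\B_i\preceq(1+\eta)c_i\B_j\ \ (i\in J\setminus\{j\})\big\}
\]
and
\begin{equation}\label{equ:inner}
\In_t(G)=\sum_{J}\sum_{\mathbf c}C(J,\mathbf c),
\end{equation}
where $J$ runs over all cliques and $\mathbf c$ over the grid points of level $t$. Membership in $\In_t(G)$ is an SDP with rational constraints. It has at most $2\omega(2t+1)^{\omega-1}$ blocks per clique, each of size at most $\omega$.

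\begin{theorem}[Finite decomposition]\label{thm:inner}
The cones $\In_t(G)$ form an inner hierarchy with the following properties.
\begin{enumerate}
\item Any feasible point of the SDP for $\A\in\In_t(G)$ yields a completely positive decomposition of $\A$, by Lemma~\ref{lem:cubic}.
\item Suppose that $\A\in\CP(G)$ has a decomposition in which, within each factor, the ratio of any two nonzero entries is at most $\kappa$. Then $\A\in\In_t(G)$ for all $t\ge50\omega^2\ln\kappa$.
\end{enumerate}
In particular, $\bigcup_t\In_t(G)=\CP(G)$.
\end{theorem}

\begin{proof}
1. It is enough to decompose each $\B\in C(J,\mathbf c)$. This is trivial for $|J|=1$, so let $d=|J|-1\ge1$. Substitute $x_j=1$ and $x_i=c_i(1+\eta y_i)$ for $i\ne j$. This identifies cubic forms on $\R^J$ with $\R[\mathbf y]_3$, and $\B$ with a functional $L$. If $p\in\R[\mathbf y]_1$ corresponds to the linear form $\mathbf a^T\x$, then
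\[
L\big((1\pm y_i)p^2\big)=\mathbf a^T\Big(\B_j\pm\frac{\B_i-c_i\B_j}{\eta c_i}\Big)\mathbf a\ge0 .
\]
Lemma~\ref{lem:cubic} gives a representing measure whose atoms satisfy $|y_i|\le1/\eta$, and hence $\x\in\R^J_+$.

2. Let $\mathbf v$ be a nonzero factor, with support $J$. Since $\ln(1+\eta)\ge\eta/2$, we have $(1+\eta)^t\ge\kappa$. So some grid point of level $t$ satisfies $c_i\le v_i/v_j\le(1+\eta)c_i$ for all $i\in J$. The slices of $\mathbf v^{\otimes3}$ are $v_i\mathbf v\mathbf v^T$. Hence $\mathbf v^{\otimes3}\in C(J,\mathbf c)$.
\end{proof}

\section{The outer hierarchy and its finite convergence}\label{sec:outer}
\subsection{Ideal-sparse moment relaxations on cells}
For a clique $J$, let $P_J$ be the real span of the monomials $\x^\alpha$ with $\alpha\in\mathbb Q^J$. It is a ring of functions on $\R^J_{>0}$, in which every monomial is invertible and is a square. This ring was used in \cite{bkt} to prove non-representability. For $t\ge1$ put
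\[
E_t=\{\alpha\in\tfrac1{t!}\mathbb Z^J:\|\alpha\|_\infty\le t\},\qquad
B_t=\{\x^\alpha-c:\ \alpha\in E_t\setminus\{0\},\ c\in\tfrac1{t!}\mathbb Z,\ 0<c\le t\}.
\]
A \emph{cell of level $t$} is a set $S$ obtained by choosing one of $b$ and $-b$ for each $b\in B_t$. The regions
\[
K(S)=\{\x\in\R^J_{>0}:b(\x)\ge0\text{ for all }b\in S\}
\]
cover $\R^J_{>0}$, and some of them are empty. Let $T_t(S)$ be the convex cone generated by the products
\[
b_1\cdots b_l\,g^2,\qquad0\le l\le t,\quad b_i\in S,\quad g\in\operatorname{span}\{\x^\alpha:\alpha\in E_t\}.
\]
Define
\[
D_t(J,S)=\{L(\x^{\otimes3}):\ L:P_J\to\R\text{ linear},\ L\ge0\text{ on }T_t(S)\}
\]
and
\begin{equation}\label{equ:outer}
\Out_t(G)=\sum_J\sum_SD_t(J,S),
\end{equation}
where $J$ runs over all cliques and $S$ over the cells of level $t$. Using a separate certificate on each member of a fixed cover is the idea behind the disjunctive sums of squares of \cite{adhs}. Here the cover is binomial and the exponents are rational.

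\begin{lemma}
The cones $\Out_t(G)$ form an outer hierarchy.
\end{lemma}

\begin{proof}
The condition $L\ge0$ on $T_t(S)$ says that finitely many localizing matrices are positive semidefinite. So $\Out_t(G)$ is a shadow. Each cell $S'$ of level $t+1$ contains a unique cell $S$ of level $t$, and $T_t(S)\subseteq T_{t+1}(S')$. So the cones decrease. Finally, each $\x\in\Delta_G$ lies in a region $K(S)$ for $J=\operatorname{Supp}(\x)$. Evaluation at $\x$ shows that $\x^{\otimes3}\in D_t(J,S)$.
\end{proof}

\subsection{A normal form for nonnegative cubic forms}
The next lemma is a homogeneous version of the third-order optimality condition of Ahmadi and Zhang \cite[Theorem 3.1]{az}.

\begin{lemma}\label{lem:zero}
Let $F$ be a real cubic form that vanishes at $p$ and is nonnegative near $p$. Put $Z=\ker\nabla^2F(p)$. Then $p\in Z$, the form $F$ lies in the square of the ideal of $Z$, and the zero set of $F$ coincides with $Z$ near $p$.
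\end{lemma}

\begin{proof}
We have $\nabla^2F(p)p=2\nabla F(p)=0$. For $z\in Z$ and small $|s|$, $F(p+sz)=s^3F(z)\ge0$, so $F$ vanishes on $Z$. The points of $Z$ near $p$ are then local minimizers, so $\nabla F$ also vanishes on $Z$. In coordinates with $Z=\{Y_1=\cdots=Y_l=0\}$, this means that $F=\sum_{i,j\le l}M_{ij}(Y)Y_iY_j$ for a symmetric matrix $M$ of linear forms. The Hessian at $p$ is positive semidefinite with kernel $Z$. So $M$ is positive definite at $p$, and hence near $p$.
\end{proof}

Lemma~\ref{lem:zero} gives certificates near a point of the open orthant. The difficulty is at the boundary, where coordinates can tend to zero at many different rates. Call a sequence $(\xi^r)$ in $\R^J_{>0}$ \emph{tame} if every monomial of $P_J$ has a limit in $[0,\infty]$ along it. The monomials with a finite limit then span a subring $R\subseteq P_J$. The map $h\mapsto\bar h=\lim_rh(\xi^r)$ is a ring homomorphism $R\to\R$, whose kernel we call $\mm$. We apply the bar coefficientwise to polynomials and matrices over $R$. For a linear subspace $V\subseteq\R^J$, let $I(V)$ be the ideal of $P_J$ generated by the linear forms that vanish on $V$.

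\begin{proposition}[Normal form]\label{pro:normal}
Let $(\xi^r)$ be a tame sequence in $V\cap\R^J_{>0}$, and let $f$ be a cubic form that is nonnegative on $V\cap\R^J_{>0}$. Then
\begin{equation}\label{equ:normal}
f\equiv\sum_{i,j=1}^qH_{ij}\,g_ig_j\pmod{I(V)},
\end{equation}
where $q\ge0$, each $g_i$ is a monomial times a real linear form, and $H$ is a symmetric matrix over $R$ with $\bar H\succ0$.
\end{proposition}

\begin{proof}
We may assume that $f$ does not vanish identically on $V$. As in the Newton polygon method, we alternate between rescaling and changing coordinates. The point is that all changes of coordinates can be taken linear with real coefficients.

\emph{Step 1: weights.} The exponents of the monomials with a limit in $(0,\infty)$ form a subspace of $\mathbb Q^J$. Fix a complement, and call the monomials with exponent in this complement \emph{weights}. The weights form a group that is closed under square roots, and each weight other than $1$ tends to $0$ or $\infty$. They are totally ordered by setting $w<w'$ when $w/w'\to0$. For each $i\in J$, let $v_i$ be the weight for which $x_i/v_i$ has a limit in $(0,\infty)$.

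Go through the coordinates in order of nondecreasing $v_i$, and select $x_i$ if its restriction to $V$ is independent of those already selected. This gives coordinates $(x_j)_{j\in J_0}$ on $V$ such that, on $V$,
\begin{equation}\label{equ:greedy}
x_i=\sum_{j\in J_0,\ v_j\le v_i}c_{ij}x_j\qquad(i\in J).
\end{equation}
Put $N=|J_0|$. Modulo $I(V)$, we may assume that $f$ involves only the selected coordinates.

\emph{Step 2: frames.} Consider a basis $\ell_1,\dots,\ell_N$ of the real span of the selected coordinates, weights $w_0,w_1,\dots,w_N$, and an integer $0\le k\le N$. Write $f=\sum_\gamma c_\gamma\ell^\gamma$ and put
\[
y_j=\ell_j/w_j,\qquad F(Y)=\sum_\gamma c_\gamma\frac{w_1^{\gamma_1}\cdots w_N^{\gamma_N}}{w_0}\,Y^\gamma .
\]
Thus $f=w_0F(y)$, and each coefficient of $F$ is a real number times a weight. Split $Y=(Y',Y'')$ with $Y'=(Y_1,\dots,Y_k)$, and split $y$ in the same way. Let $F_a$ be the part of $F$ of degree $a$ in $Y'$. We call these data a \emph{frame} if the following conditions hold.
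\begin{itemize}
\item[(a)] The coefficients of $F$ and the entries of $y''$ lie in $R$.
\item[(b)] $F_3=\sum_{i,j\le k}\Lambda_{ij}(Y')Y_iY_j$, where the linear forms $\Lambda_{ij}=\Lambda_{ji}$ have coefficients in $\mm$ and satisfy $\Lambda_{ij}(y')\in\mm$.
\item[(c)] The quadratic form $\bar F_2(\,\cdot\,,\bar y'')$ is positive definite.
\item[(d)] There is a neighborhood $\Omega$ of $\bar y''$ with the following property. If $Y^r\in\R^N$ converges to a point of $\R^k\times\Omega$, then the point $\x^r\in V$ defined by $\ell_j(\x^r)=w_j(\xi^r)Y^r_j$ lies in $\R^J_{>0}$ for all large $r$.
\item[(e)] $\bar F_0+\bar F_1\ne0$.
\end{itemize}
The entries of $y'$ need not lie in $R$.

To get a first frame, take $k=0$, the selected coordinates $x_j$ with their weights $v_j$, and the least $w_0$ for which (a) holds. Then (e) holds, and (b) and (c) are vacuous. If $Y^r\to Y$, then by \eqref{equ:greedy} each quotient $x^r_i/v_i(\xi^r)$ converges to a linear function of $Y$. These functions are positive at $\bar y$, as we see by taking $\x^r=\xi^r$. This proves (d).

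\emph{Step 3: changing coordinates.} Take any frame. By (d) and the nonnegativity of $f$, we have $\bar F\ge0$ on $\R^k\times\Omega$. By (b) and (c), $Y'\mapsto\bar F(Y',\bar y'')$ is a strictly convex quadratic polynomial.

If its minimum is positive, its Gram matrix with respect to $(Y',1)$ is positive definite. By (a) and (b), this Gram matrix is $\bar H$ for a symmetric matrix $H$ over $R$ with $F(y)=(y',1)^TH(y',1)$. Then \eqref{equ:normal} holds with $g=\sqrt{w_0}\,(y',1)$, since $1=x_i^{-1}x_i$ is a monomial times a linear form.

Otherwise $\bar F$ vanishes at a point $p=(p',\bar y'')$. Let $Z$ be the subspace given by Lemma~\ref{lem:zero}. Grade $\R^N$ by grouping the coordinates that have the same weight $w_j$. We claim that $Z$ is a graded subspace. Choose a homomorphism $\chi$ from the weights to $(\R,+)$ that separates the distinct $w_j$, and put $D=\operatorname{diag}(\chi(w_1),\dots,\chi(w_N))$. Every term of $\bar F$ has $w_1^{\gamma_1}\cdots w_N^{\gamma_N}=w_0$, so
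\[
\bar F(\exp(sD)Y)=\exp(s\chi(w_0))\,\bar F(Y).
\]
For $z\in Z$ near $p$ and small $|s|$, the point $\exp(sD)z$ is thus a zero of $\bar F$ near $p$, and so lies in $Z$. Differentiating gives $DZ\subseteq Z$, which proves the claim.

By (b) and (c), $Z\cap(\R^k\times\{0\})=\{0\}$. So $Z$ is the graph of a graded linear map $\Pi$ over a graded subspace $Z''\subseteq\R^{N-k}$. Put $l=N-\dim Z\ge k$ and $Y'''=(Y_{l+1},\dots,Y_N)$. If $l>k$, make a graded change and a reordering of $Y''$ so that $Z''=\{Y_{k+1}=\cdots=Y_l=0\}$. Then replace $Y'$ by $Y'-\Pi Y'''$.

These operations only combine coordinates of equal weight. They are therefore induced by real changes of the basis $\ell_1,\dots,\ell_N$. They clearly preserve (a) and (d). The polynomial $F_3$ is unchanged, and $\Lambda_{ij}(y'-\Pi y''')\in\mm$ because $\Lambda_{ij}$ has coefficients in $\mm$. So (b) is preserved. Since $\bar F_3=0$, so is (c). We now have $Z=\{Y_1=\cdots=Y_l=0\}$. As $p\in Z$, it follows that $p=(0,\bar y''')$ and $y_{k+1},\dots,y_l\in\mm$.

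\emph{Step 4: rescaling.} Replace $k$ by $l$, and redefine $Y'$, $Y''$ and the $F_a$ accordingly. By Lemma~\ref{lem:zero}, $\bar F_0=\bar F_1=0$. Condition (c) holds, because the Hessian of $\bar F$ at $p$ is positive semidefinite with kernel $Z$. Every term that has been added to $F_3$ contains one of the variables just moved into $Y'$, and the corresponding $y_j$ lies in $\mm$. Hence $F_3=\sum_{i,j\le l}\Lambda_{ij}(Y')Y_iY_j$, where the linear forms $\Lambda_{ij}=\Lambda_{ji}$ have coefficients in $R$ and $\Lambda_{ij}(y')\in\mm$.

If $F_0=F_1=0$, then \eqref{equ:normal} holds with $g=\sqrt{w_0}\,y'$. Otherwise let $\delta$ be the least weight such that $F_0/\delta^2$ and $F_1/\delta$ have coefficients in $R$. Then $\delta<1$. Replace $w_0$ by $\delta^2w_0$, and $w_j$ by $\delta w_j$ for $1\le j\le l$. This replaces $y'$ by $y'/\delta$, and $F$ by
\[
\delta^{-2}F_0+\delta^{-1}F_1+F_2+\delta F_3 .
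\]
Conditions (a) and (e) hold by the choice of $\delta$, and (c) is unchanged. Condition (b) holds with the forms $\delta\Lambda_{ij}$. Finally, a sequence converging to $(Y',Y'')$ in the new coordinates converges to $(0,Y'')$ in the previous ones. This point is close to $p$ when $Y''$ is close to $\bar y''$, so (d) holds. We have obtained a new frame.

\emph{Step 5: termination.} Repeat Steps 3 and 4. The integer $k$ never decreases. Consider a round with $l=k$. In it $\Pi\ne0$, since otherwise $Z=\{Y'=0\}$ and Lemma~\ref{lem:zero} contradicts (e). As $\Pi$ is graded, $w_i=w_j$ for some $1\le i\le k<j$ at the start of this round. While $k$ stays constant, the weights $w_j$ with $j>k$ are fixed, and the weights $w_i$ with $1\le i\le k$ decrease strictly in each round. So each pair $(i,j)$ occurs at most once for a given $k$. The procedure therefore stops, and it can only stop with \eqref{equ:normal}.
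\end{proof}

\begin{example}
Let $V=\R^3$, $f=x_1(x_1-x_2-x_3)^2+x_3^3$ and $\xi^r=(1,1,1/r)$. Take the powers of $x_3$ as weights. The first round finds the form $x_1-x_2$ and gives it the weight $x_3$. This is also the weight of the third coordinate, so the second round can pass to $x_1-x_2-x_3$, which receives the weight $x_3^{3/2}$. The third round stops with $g=(x_1-x_2-x_3,\,x_3^{3/2})$ and $H=\operatorname{diag}(x_1,1)$.
\end{example}

\subsection{Convergence analysis}
A \emph{chain} is a sequence $S_1\subseteq S_2\subseteq\cdots$, where $S_t$ is a cell of level $t$ for a fixed clique $J$. The set $T=\bigcup_tT_t(S_t)$ is the preordering of $P_J$ generated by $\bigcup_tS_t$.

\begin{lemma}\label{lem:chain}
Let $T$ come from a chain, let $V\subseteq\R^J$ be a subspace, and let $f$ be a cubic form that is nonnegative on $V\cap\R^J_{>0}$. Then one of the following holds.
\begin{enumerate}
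\item $-1\in T+I(V)$.
\item $V\cap\R^J_{>0}\ne\emptyset$, and there are $c>0$ and $g_1,\dots,g_q$, each a monomial times a linear form, with
\[
f\in(g_1,\dots,g_q)+I(V),\qquad f-c\sum_ig_i^2\in T+I(V).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $V\cap K(S_t)=\emptyset$ for some $t$. Work in the Laurent polynomial ring in the variables $z_i=x_i^{1/t!}$. The conditions $z_i\ge0$, $b\ge0$ $(b\in S_t)$ and $\x\in V$ have no common solution in $(\R\setminus\{0\})^J$. Since the $z_i$ are squares in $P_J$, the Positivstellensatz \cite[Section 4.4]{bcr} gives the first alternative.

Otherwise choose $\xi^r\in V\cap K(S_r)$ for every $r$. For $\alpha\ne0$ and rational $a>0$, the chain contains one of $\pm(\x^\alpha-a)$, and that binomial is nonnegative at $\xi^r$ for all large $r$. So the sequence is tame. Let $\x^\alpha$ have a finite limit $\lambda$. Then the chain contains $a-\x^\alpha$ for rational $a>\lambda$, and $\x^\alpha-a$ for rational $0<a<\lambda$. Also $\x^\alpha\in T$. By linearity,
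\[
\varepsilon\pm(h-\bar h)\in T\qquad(h\in R,\ \varepsilon>0).
\]
For $h\in\mm$ and $g,g'\in P_J$, it follows that
\[
2hgg'+\varepsilon(g^2+g'^2)=\tfrac12(\varepsilon+h)(g+g')^2+\tfrac12(\varepsilon-h)(g-g')^2\in T .
\]
Take $H$ and $g_1,\dots,g_q$ from Proposition~\ref{pro:normal}, and $c>0$ with $\bar H\succeq2cI$. Apply the last display to the entries of $H-\bar H$, with $q\varepsilon\le c$. This gives $\sum H_{ij}g_ig_j-c\sum g_i^2\in T$, and the second alternative follows.
\end{proof}

\begin{corollary}[Certificates for copositive cubics]\label{cor:cert}
Let $J=[n]$. A cubic form $f$ is nonnegative on $\R^n_+$ if and only if there is a level $t$ such that $f\in T_t(S)$ for every cell $S$ of level $t$.
\end{corollary}

\begin{proof}
The condition is sufficient because the regions $K(S)$ cover $\R^n_{>0}$. If it fails, K\"onig's lemma gives a chain with $f\notin T$. For nonnegative $f$ this contradicts Lemma~\ref{lem:chain} with $V=\R^n$. Indeed, $-1\in T$ also implies $4f=(f+1)^2-(f-1)^2\in T$.
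\end{proof}

A conic program need not have a dual solution, so one certificate may not be enough. We use the standard lexicographic form of separation, which also underlies facial reduction \cite{bw}. A real vector is \emph{lexicographically negative} if it is nonzero and its first nonzero entry is negative. Otherwise it is \emph{lexicographically nonnegative}.

\begin{lemma}\label{lem:lex}
Let $C$ be a convex cone containing $0$ in a finite-dimensional space, and let $Q$ be a convex set disjoint from $C$. There are linear functionals $f_1,\dots,f_s$ such that $(f_1,\dots,f_s)$ is lexicographically nonnegative on $C$ and lexicographically negative on $Q$.
\end{lemma}

\begin{proof}
If $Q=\emptyset$, take $s=0$. This covers dimension zero. Otherwise there is a functional $f_1\ne0$ with $f_1\ge0$ on $C$ and $f_1\le0$ on $Q$. Apply induction on the dimension to the parts of $C$ and $Q$ in $\ker f_1$, and extend the resulting functionals to the whole space.
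\end{proof}

\begin{theorem}[Finite separation]\label{thm:outer}
Let $Q\subseteq S^3(\R^n)$ be any convex set disjoint from $\CP(G)$. Then $Q\cap\Out_t(G)=\emptyset$ for all large $t$.
\end{theorem}

\begin{proof}
Take cubic forms $f_1,\dots,f_s$ from Lemma~\ref{lem:lex} with $C=\CP(G)$. Suppose that $Q$ meets every $\Out_t(G)$. A sum of lexicographically nonnegative vectors is lexicographically nonnegative. So for each $t$ there are a clique, a cell $S^t$ of level $t$, and a functional $L_t\ge0$ on $T_t(S^t)$ such that
\begin{equation}\label{equ:neg}
(L_t(f_1),\dots,L_t(f_s))\text{ is lexicographically negative.}
\end{equation}
Here the forms are restricted to the variables of the clique. By a diagonal argument, pass to a subsequence along which the clique $J$ is constant and, for each $r$, the cell of level $r$ contained in $S^t$ is eventually a fixed cell $S_r$. These cells form a chain. If $T$ is its preordering, then each $h\in T$ satisfies $L_t(h)\ge0$ eventually, that is, for all large $t$ in the subsequence.

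Consider the ideal
\[
\mathfrak a=\{g\in P_J:\ \text{for each }h\in P_J,\ L_t(gh)=0\text{ eventually}\}.
\]
For given $g$ and $h$, the functional $L_t$ is eventually nonnegative on all squares of elements of $\operatorname{span}(g,h)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{equ:cs}
L_t(g^2)\le0\text{ eventually}\quad\Longrightarrow\quad g\in\mathfrak a .
\end{equation}
Let $V\subseteq\R^J$ be the common zero set of the real linear forms in $\mathfrak a$. Then $I(V)\subseteq\mathfrak a$.

By \eqref{equ:neg}, not all the $f_i$ lie in $\mathfrak a$, so not all of them vanish on $V$. Let $f$ be the first one that does not. The earlier ones lie in $I(V)$. This has two consequences. First, $L_t(f)\le0$ eventually, by \eqref{equ:neg}. Second, $f\ge0$ on $V\cap\R^J_{>0}$, because $\x^{\otimes3}\in\CP(G)$ for every $\x$ in this set.

Apply Lemma~\ref{lem:chain}. In the first alternative, $L_t(1)\le0$ eventually. Then $1\in\mathfrak a$ by \eqref{equ:cs}, which contradicts \eqref{equ:neg}. In the second alternative,
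\[
0\ge L_t(f)\ge c\sum_iL_t(g_i^2)\qquad\text{eventually}.
\]
Each summand is eventually nonnegative, so all $g_i$ lie in $\mathfrak a$ by \eqref{equ:cs}. Monomials are invertible, so the linear factors of the $g_i$ lie in $\mathfrak a$ and vanish on $V$. Hence $f\in I(V)$. Thus $f$ vanishes on the nonempty open subset $V\cap\R^J_{>0}$ of $V$, and so on $V$. This contradicts the choice of $f$.
\end{proof}

\begin{corollary}[Finite convergence without assumptions]\label{cor:all}
Let $m\in\{2,3\}$, let $Q\subseteq S^m(\R^n)$ be convex, and let $\varphi:Q\to\R$ be convex. Put
\[
\varphi^*=\inf\{\varphi(\A):\A\in Q\cap\CP(G)\}\in[-\infty,\infty].
\]
\begin{enumerate}
\item The infimum of $\varphi$ on $Q\cap\Out_t(G)$ equals $\varphi^*$ for all large $t$.
\item If $\varphi^*$ is attained, then it is attained on $Q\cap\In_t(G)$ for all large $t$.
\item For every tensor $\A$, either $\A\in\In_t(G)$ or $\A\notin\Out_t(G)$ at some level $t$.
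\end{enumerate}
\end{corollary}

\begin{proof}
For the first item, apply Theorem~\ref{thm:outer} to $\{\A\in Q:\varphi(\A)<\varphi^*\}$. The second follows from Theorem~\ref{thm:inner}. The third follows from both theorems, with the convex set $\{\A\}$. For $m=2$ use Remark~\ref{rem:matrix}.
\end{proof}

\begin{remark}
Assume, as is usual for finite convergence, that SDPs are solved exactly. Testing the two memberships in item 3 for $t=1,2,\dots$ is then an algorithm that always stops. It returns either a decomposition of $\A$ or a proof that $\A\notin\CP(G)$. For a conic program with an optimal solution, the two hierarchies eventually have the same value, which certifies optimality. Since every polytope is an affine image of a simplex, the corollary also covers generalized moment problems of degree at most three on polytopes.
\end{remark}

\section{Tensors of order at least four}\label{sec:four}
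\subsection{A quartic obstruction}
The first step is Scheiderer's passage from a semidefinite representation to sums of squares of smooth functions \cite{shadows}.

\begin{lemma}\label{lem:smooth}
Let $C$ be a convex cone that is a spectrahedral shadow, let $D\subseteq\R^d$ be an open box, and let $\phi:D\to C$ be a polynomial map. There are an open box $D'\subseteq D$ and a finite-dimensional space $U\subseteq C^\infty(D')$ with the following property. For each $\lambda\in C^*$ there is $g\in U^k$, where $k=\dim U$, with $\lambda\circ\phi=\|g\|^2$ on $D'$.
\end{lemma}

\begin{proof}
Take $\psi$ from Theorem~\ref{thm:lift}, and choose a semialgebraic map $\sigma:D\to X(\R)$ with $\psi\circ\sigma=\phi$. A semialgebraic map is smooth on a dense open set \cite{bcr}, so $\sigma$ is smooth on some open box $D'$. Pull back the space of Theorem~\ref{thm:lift} by $\sigma$. Factoring a Gram matrix shows that $\dim U$ squares suffice.
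\end{proof}

Both impossibility results come from the polynomial
\[
h(\tau,s,\varepsilon)=(\tau s+\varepsilon)^2-s^3 .
\]
It satisfies
\begin{equation}\label{equ:h}
h(\tau,s,\varepsilon)\ge0\qquad\text{for }\tau\ge1,\ s\le1,\ \varepsilon\ge0 .
\end{equation}
This is clear for $s\le0$, and for $0<s\le1$ we have $(\tau s+\varepsilon)^2\ge s^2\ge s^3$.

\begin{lemma}\label{lem:obstruction}
Let $U$ be a finite-dimensional space of smooth functions of $(u,s)$ on an open box in $\{u>0\}$ that meets the line $s=0$. Only finitely many $a\ge1$ have the following property: there are $k$ and $g_\varepsilon\in U^k$ such that
\[
\|g_\varepsilon(u,s)\|^2=h(u+a,s,\varepsilon)+O(\varepsilon^3)\qquad\text{as }\varepsilon\downarrow0,
\]
locally uniformly in $(u,s)$.
\end{lemma}

\begin{proof}
Let $a$ have this property, and write $\tau=u+a$. Let $U_0$ be the space of restrictions of elements of $U$ to $s=0$. The functions $g_\varepsilon$ and $g_\varepsilon(\cdot,0)/\varepsilon$ are pointwise bounded as $\varepsilon\downarrow0$. So they are bounded in the finite-dimensional spaces $U^k$ and $U_0^k$. Along a sequence $\varepsilon\downarrow0$, they converge to some $g\in U^k$ and $\lambda\in U_0^k$. All derivatives then converge locally uniformly.

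At $s=-\varepsilon/\tau$ we have $\|g_\varepsilon\|=O(\varepsilon^{3/2})$. On the other hand,
\[
g_\varepsilon(u,-\varepsilon/\tau)=g_\varepsilon(u,0)-\frac\varepsilon\tau\,\partial_sg_\varepsilon(u,0)+O(\varepsilon^2).
\]
Dividing by $\varepsilon$ and passing to the limit gives $\partial_sg(u,0)=\tau\lambda(u)$.

Next, $\|g\|^2=\tau^2s^2-s^3$. So $g(u,0)=0$, and the coefficient of $s^3$ gives $\partial_sg(u,0)^T\partial_s^2g(u,0)=-1$. Therefore
\[
\lambda(u)^T\partial_s^2g(u,0)=-\frac1{u+a}.
\]
The left side lies in the span of the products $p(u,0)\,\partial_s^2q(u,0)$ with $p,q\in U$. This space is finite-dimensional and does not depend on $a$. The functions $1/(u+a)$ for distinct $a$ are linearly independent on every interval, so only finitely many of them lie in it.
\end{proof}

\begin{remark}
A quartic in three variables that is nonnegative near a point is a sum of squares of formal power series there \cite[Theorem 2.5]{benoist}. So, in the smallest cases below, the obstruction is not visible in the Taylor expansion at any interior point. It comes from the pole $u=-a$, which lies outside the simplex. Obstructions located at a distant point of a curve of zeros also appear in Benoist's construction of nonreal bad points \cite{benoist}.
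\end{remark}

\subsection{The classification}
Let $m\ge4$. We identify a polynomial of degree at most four with the form of degree $m$ obtained by homogenizing it with $x_1+\cdots+x_n$. The two agree on $\Delta_G$.

\begin{proposition}\label{pro:noinner}
If $m\ge4$ and $\omega\ge3$, then no inner hierarchy is finitely convergent.
\end{proposition}

\begin{proof}
Let $(C_t)$ be a finitely convergent inner hierarchy. For $\mathbf v\in\Delta_G$, consider $f=\|\x-\mathbf v\|^2$. The tensor $\mathbf v^{\otimes m}$ is the only minimizer of $\langle f,\cdot\rangle$ on the compact set $\operatorname{conv}\{\x^{\otimes m}:\x\in\Delta_G\}$. By finite convergence, it lies in the closure $\overline{C_t}$ for some $t$.

We may assume that $\{1,2,3\}$ is a clique. Put
\[
\phi(u,v)=(u,v,1-u-v,0,\dots,0)^{\otimes m},\qquad(u,v)\in(0,1/2)^2 .
\]
By Baire's theorem, $\phi$ maps some open box into a single cone $\overline{C_t}$. Apply Lemma~\ref{lem:smooth} to this cone, obtaining $D'$ and $U$. Fix $b$ such that the line $v=b$ meets $D'$, and put $s=v-b$.

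For $a\ge1$ and $\varepsilon>0$, the quartic $h(x_1+a,x_2-b,\varepsilon)$ is nonnegative on $\Delta_G$ by \eqref{equ:h}. So it lies in $\CP(G)^*\subseteq(\overline{C_t})^*$. Hence $h(u+a,s,\varepsilon)=\|g_\varepsilon\|^2$ on $D'$ for some $g_\varepsilon\in U^{\dim U}$. This holds for every $a\ge1$, which contradicts Lemma~\ref{lem:obstruction}.
\end{proof}

\begin{proposition}\label{pro:noouter}
If $m\ge4$ and $\omega\ge4$, then no outer hierarchy is finitely convergent.
\end{proposition}

\begin{proof}
Let $(C_t)$ be a finitely convergent outer hierarchy. Intersect each $C_t$ with the half-space $\langle e,\cdot\rangle\ge0$, which does not change the values. Then $\val(f,C_t)\ge0$ implies $f\in C_t^*$. Indeed, the tensors with $\langle e,\A\rangle>0$ are dense in $C_t$, as we see by adding small elements of $\CP(G)$.

We may assume that $\{1,2,3,4\}$ is a clique. For $(a,b,c)\in(1,2)\times(0,1/3)^2$, the quartic
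\[
f_{a,b,c}=h\big(x_1+a,\ x_2-b,\ (x_3-c)^2\big)
\]
is nonnegative on $\Delta_G$, so it lies in some $C_t^*$. By Baire's theorem, a single $C_t^*$ contains $f_{a,b,c}$ for all $(a,b,c)$ in an open box $I_1\times I_2\times I_3$. Apply Lemma~\ref{lem:smooth} to $C_t$ and
\[
\phi(u,v,w)=(u,v,w,1-u-v-w,0,\dots,0)^{\otimes m},\qquad D=(0,1/3)\times I_2\times I_3,
\]
obtaining $D'$ and $U$. Fix $b$ and $c$ such that the line $\{v=b,\ w=c\}$ meets $D'$. Put $s=v-b$ and $z=w-c$. For each $a\in I_1$ there is $g\in U^{\dim U}$ with
\[
\|g(u,s,z)\|^2=h(u+a,s,z^2).
\]
Let $U'$ be the span of the functions $\partial_z^jp(u,s,0)$ with $p\in U$ and $0\le j\le5$. It is finite-dimensional and does not depend on $a$. The Taylor polynomial
\[
g_\varepsilon(u,s)=\sum_{j=0}^5\frac{\varepsilon^{j/2}}{j!}\,\partial_z^jg(u,s,0)
\]
has entries in $U'$ and equals $g(u,s,\sqrt\varepsilon)+O(\varepsilon^3)$, locally uniformly. So every $a\in I_1$ has the property in Lemma~\ref{lem:obstruction} for the space $U'$. This is a contradiction.
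\end{proof}

\begin{theorem}[Classification]\label{thm:main}
Let $m\ge2$, and let $G$ be an $m$-uniform multi-hypergraph with clique number $\omega\ge1$.
\begin{enumerate}
\item $\CP(G)$ has a finitely convergent inner hierarchy if and only if $m\le3$ or $\omega\le2$.
\item $\CP(G)$ has a finitely convergent outer hierarchy if and only if $m\le3$ or $\omega\le3$.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions are necessary by Propositions~\ref{pro:noinner} and~\ref{pro:noouter}. For $m\le3$, both hierarchies exist by Corollary~\ref{cor:all}.

For the remaining cases, let $\Sigma_t(J)$ be the cone of forms $f$ of degree $m$ on $\R^J$ such that
\[
\Big(\sum_{i\in J}x_i^2\Big)^tf\big((x_i^2)_{i\in J}\big)
\]
is a sum of squares. The cones $C_t=\sum_J\Sigma_t(J)^*$, with $J$ running over the cliques, form an outer hierarchy.

Let $\omega\le2$. Nonnegative binary forms are sums of squares, so $\Sigma_0(J)$ consists of all forms of degree $m$ that are nonnegative on $\R^J_+$. Its dual is the closed cone of completely positive tensors on $J$. Hence $\CP(G)=C_0$ is itself a shadow, and the constant hierarchy serves for both items.

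Let $\omega=3$, and let $\lambda$ be the minimum on $\Delta_G$ of a form $f$ of degree $m$. By Theorem~\ref{thm:ternary} and the binary case, for large $t$ the restriction of $f-\lambda e$ to each clique $J$ lies in $\Sigma_t(J)$. Then $f-\lambda e\in C_t^*$, and so $\val(f,C_t)=\lambda$.
\end{proof}

\begin{remark}
The negative statements concern hierarchies of cones that are fixed before the objective is known. They do not exclude methods that build their constraints from the instance, such as \cite{nyz}. Nor do they prevent a flatness test from succeeding on a particular tensor.
\end{remark}

\section{Conclusions}\label{sec:con}
The order and the clique number decide whether a sparse completely positive cone has a finitely convergent semidefinite hierarchy. Up to order three, explicit ideal-sparse hierarchies decompose every completely positive tensor and solve every convex program over the cone. This holds although no single SDP represents the cone when $\omega\ge5$ \cite{bkt}. From order four on, one clique of size three rules out finitely convergent inner hierarchies, and one of size four rules out outer ones as well.

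Several questions remain. First, the relaxations \eqref{equ:outer} are very large, and Theorem~\ref{thm:outer} gives no bound on the level. A bound in terms of the data, or an adaptive choice of cells, would be needed for computation. Second, the best dilation factor in Lemma~\ref{lem:cubic} is of interest, since it sets the mesh of the inner hierarchy \eqref{equ:inner}. Third, for $\omega=3$ and $m\ge4$, we have not determined when some outer hierarchy has the stronger separation property of Theorem~\ref{thm:outer}.

\end{document}
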